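# Uniform Matrix Sensing with Optimal Sample Complexity at the Cost of a QR Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the recovery of a $d_1\times d_2$ matrix of rank $r$ from linear measurements. Fast non-convex methods now need a number of Gaussian measurements that is linear in $r(d_1+d_2)$, but every iteration spends more than $d_1d_2$ operations on the measurement operator. We remove this bottleneck. We construct $m=O(r(d_1+d_2))$ rank-one measurements and a non-convex algorithm that recovers *every* rank-$r$ matrix from them, at any prescribed linear rate and for any condition number. A complete iteration costs $\widetilde O((d_1+d_2)r^{\omega-1})$ operations, where $\omega$ is the matrix multiplication exponent. Up to logarithms, this is the cost of orthogonalizing the factors of the answer. The recovery is instance optimal in the nuclear norm, is stable under noise, and tolerates arbitrary corruption of a constant fraction of the measurement blocks. The proof combines a fast near-isometry for the nuclear norm with a median for non-commuting matrices.

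## 1 INTRODUCTION

Matrix sensing asks for a matrix $X_\star\in\mathbb R^{d_1\times d_2}$ of rank $r$, given the values

$$[\mathcal A(X_\star)]_i=m^{-1/2}\langle A_i,X_\star\rangle,\qquad i=1,\dots,m. \tag{1}$$

The unknown has $\Theta(r(d_1+d_2))$ parameters, and one would like both $m$ and the running time to be close to this number. One would also like the guarantee to be *uniform*, so that one operator serves all matrices, and *stable* under noise and approximate low rank. In this introduction $d_1=d_2=d$.

For Gaussian $A_i$, the Restricted Isometry Property (RIP) holds with $m=O(rd)$. It gives uniform and stable recovery by nuclear norm minimization [Recht et al., 2010, Candès and Plan, 2011] and by singular value projection (SVP) [Jain et al., 2010]. Both methods work with full $d\times d$ matrices.

Guarantees for methods that keep only low-rank factors long required $r^2d$ measurements. Stöger and Zhu [2025] reached $O(\kappa^2rd)$ for positive semidefinite matrices of condition number $\kappa$. Cai et al. [2025], our starting point, proved this bound for rectangular matrices using Riemannian gradient descent (RGD), with a rate independent of $\kappa$. Bounds linear in $r$ are now also known for scaled gradient descent [Li and Huang, 2026] and Riemannian Gauss–Newton [Wu et al., 2026]. These results concern one matrix fixed before $\mathcal A$ is drawn.

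Cai et al. [2025] ask whether optimal sampling and low cost can be had together. They divide the cost of an iteration into a method-specific part and a common part spent on $\mathcal A^*\mathcal A$. The common part dominates: it is at least $rd^3$, whereas the QR step of RGD costs $r^2d$. Known alternatives each give something up.

- Structured operators with the RIP [Liu, 2011, Hegde et al., 2016] and Gaussian rank-one measurements [Cai and Zhang, 2015, Foucart and Subramanian, 2019] still cost at least $d^2$ per iteration.
- Matrix completion is cheap and nearly sample optimal [Cai et al., 2026], but requires incoherence.
- A two-sided sketch $(X\Omega,\Psi X)$ [Clarkson and Woodruff, 2009] is decoded quickly, but it maps some rank-one matrices to zero.
- The algebraic scheme of Forbes and Shpilka [2012] is uniform and uses $4rd$ measurements. It takes $O(rd^2+r^3d)$ operations, and its stability was left open.

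We obtain uniform and stable recovery from $O(rd)$ measurements at a total cost of $\widetilde O(r^{\omega-1}d)$ per iteration. We know of no published method with a uniform and stable guarantee that runs in time $o(d^2)$. Table 1 gives a comparison.

**Table 1:** Methods for $d\times d$ matrices. Costs include the operator and omit logarithms.

| Method | $m$ | Uniform | Cost/iteration |
|---|---|---|---|
| RGD, Gaussian [Cai et al., 2025] | $\kappa^2rd$ | no | $\kappa^2rd^3$ |
| SVP, Gaussian [Jain et al., 2010] | $rd$ | yes | $rd^3$ |
| Fast RIP operator [Hegde et al., 2016] | $rd\,\mathrm{polylog}\,d$ | yes | $rd^2$ |
| Algebraic [Forbes and Shpilka, 2012] | $rd$ | noiseless only | $rd^2+r^3d$ (total) |
| Two-sided sketch | $rd$ | no | $r^{\omega-1}d$ (total) |
| **This paper** | $rd$ | yes | $r^{\omega-1}d$ |

Our model is sparse recovery with expanders, where an $\ell_1$ isometry replaces the RIP [Berinde et al., 2008a] and a coordinatewise median replaces the gradient [Berinde et al., 2008b]. We construct matrix versions of both.

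Section 2 gives the operator, the algorithm and the main theorem, and Section 3 proves the theorem. Section 4 applies it to quantum state tomography, and Section 5 lists open problems. The longer proofs are in the Appendix.

## 2 ALGORITHMS AND RESULTS

We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\operatorname{avg}$ for an average over indices. The map $\mathcal H_k$ is the rank-$k$ truncated SVD, chosen symmetric for symmetric input. For symmetric $A$, $\mathbf 1_{>t}(A)$ is the spectral projector for $(t,\infty)$.

Fix $\omega\in[2,3]$ such that $k\times k$ matrices can be multiplied in $O(k^\omega)$ operations. One may take $\omega=3$, or $\omega=2.372$ [Vassilevska Williams et al., 2024]. We count real arithmetic operations and Gaussian draws. As is customary, small eigendecompositions are treated as exact. One of size $k$ is charged $\widetilde O(k^\omega)$; see Banks et al. [2023]. The notation $\widetilde O$ hides powers of $\log(d_1+d_2)$.

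### 2.1 ALGORITHMS

Pad $X_\star$ with zeros to size $d\times d$, where $d$ is the least power of two with $d\ge\max\{d_1,d_2\}$. Given blocks $L_1,\dots,L_n\in\mathbb R^{p\times d}$, we observe

$$Y_j=L_jX_\star L_j^T+\eta_j,\qquad j=1,\dots,n, \tag{2}$$

where $\eta_j$ is noise. These are $m=np^2$ rank-one measurements.

**The blocks.** Let $p=\Theta(r)$ and $R=O(1)$ be powers of two, specified in Appendix B. Let $w$ be the least power of two with $w\ge\log^5d$, and put

$$b=d/p,\qquad K=Rw,\qquad n=Rb.$$

Then $m=Rpd$. All random matrices in the following construction have independent $\mathcal N(0,1/p)$ entries.

1. Let $H\in\{\pm1\}^{b\times b}$ be the Walsh–Hadamard matrix. Draw $G_{a,i}\in\mathbb R^{p\times p}$ for $a\in[K]$ and $i\in[b]$. For $h\in[b]$ set
$$F_{a,h}=[H_{h1}G_{a,1},\ \dots,\ H_{hb}G_{a,b}]\in\mathbb R^{p\times d}.$$
2. For each $a$, split $F_{a,1},\dots,F_{a,b}$ into groups of size $w$. This gives $n$ groups in all. Let $E_j\in\mathbb R^{pw\times d}$ be the vertical stack of group $j$, divided by $\sqrt w$.
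3. Draw $\Gamma_j$ with $p$ rows and set $L_j=\Gamma_jE_j$.

If $b<w$, we skip the first two steps and take $E_j=I_d$.

**The decoder.** We pass to symmetric matrices by setting

$$\mathcal D(X)=\begin{bmatrix}0&X\\X^T&0\end{bmatrix},\qquad \bar L_j=I_2\otimes L_j,\qquad s=4r.$$

Then $\mathcal D(L_jXL_j^T)=\bar L_j\mathcal D(X)\bar L_j^T$. The decoder has two parameters, a small constant $\delta$ and an integer $q$, and two subroutines.

The *majority vote* takes symmetric matrices $0\preceq Q_j\preceq I$. Put $M=\operatorname{avg}_j\bar L_j^TQ_j\bar L_j$; this matrix is never formed. Draw a standard Gaussian $\Omega\in\mathbb R^{2d\times s}$, and let $V$ be an orthonormal basis of the range of $M^q\Omega$. Return the projector

$$\operatorname{Maj}(Q_1,\dots,Q_n)=V\,\mathbf 1_{>1/2}(V^TMV)\,V^T. \tag{3}$$

The *matrix median* takes symmetric matrices $Z_j$. Let $\lambda$ be a median of the numbers $\|Z_j\|_*$, and return $0$ if $\lambda=0$. Otherwise set $\tau_0=0$ and $\tau_l=(\delta\lambda/s)(1+\delta)^{l-1}$ for $1\le l\le N$, where $N$ is the first index with $\tau_N\ge2\lambda$. Define

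$$a_l=\tau_l-\tau_{l-1},\qquad \phi_l(x)=\frac1{a_l}\int_{\tau_{l-1}}^{\tau_l}\mathbf 1\{x>t\}\,dt,$$

and return

$$\operatorname{Med}(Z)=\sum_{l=1}^Na_l(\hat P_l^+-\hat P_l^-),\qquad \hat P_l^\pm=\operatorname{Maj}\big(\phi_l(\pm Z_1),\dots,\phi_l(\pm Z_n)\big). \tag{4}$$

This imitates the scalar median, which exceeds $t$ when a majority of the data do.

> **Algorithm 1: Matrix Median Iteration**
>
> **Input:** blocks $L_j$, observations $Y_j$, rank $r$, parameters $\delta,q$.
>
> **Stage 1 (Initialization):** $S_0=0$ and $X_0=0$.
>
> **Stage 2 (Iteration):** for $t=0,1,2,\dots$
> 1. $Z_j=\mathcal D(Y_j)-\bar L_jS_t\bar L_j^T$ for $j\in[n]$.
> 2. $S_{t+1}=\mathcal H_{2r}(S_t+\operatorname{Med}(Z))$.
> 3. $X_{t+1}=\mathcal H_r(B_{t+1})$, where $B_{t+1}$ is the upper right block of $S_{t+1}$ with the padding removed.

All iterates are kept in factored form.

### 2.2 MAIN RESULT

**Theorem 1.** *For every $\rho\in(0,1)$ there are $C,\delta>0$ with the following property. For all $1\le r\le\min\{d_1,d_2\}$ there is a random operator of the form (2) with*

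$$m\le Cr(d_1+d_2)$$

*that can be generated and stored at cost $\widetilde O(r(d_1+d_2))$. With probability at least $1-d^{-10}$, it satisfies the following statement for all inputs simultaneously.*

*Let $X_\star\in\mathbb R^{d_1\times d_2}$ and $\eta_1,\dots,\eta_n$ be arbitrary. Let $J\subseteq[n]$ with $|J|\ge(1-\delta)n$, and let $\beta\in(0,1/2)$. Run Algorithm 1 with $q=\lceil C\log(d/\beta)\rceil$. With probability at least $1-t\beta$ over its internal randomness,*

$$\|X_t-X_\star\|_*\le2\rho^t\|X_\star\|_*+C\|X_\star-\mathcal H_r(X_\star)\|_*+\frac Cn\sum_{j\in J}\|\eta_j\|_*. \tag{5}$$

*Each iteration, including all uses of the operator, costs $\widetilde O\big((d_1+d_2)r^{\omega-1}\log(1/\beta)\big)$.*

If $d\le C_0r$, for a large constant $C_0=C_0(\rho)$, we instead take $n=1$ and $L_1=I$, remove the padding from $Y_1$, and return its rank-$r$ truncation. The bounds are then immediate. From now on $d>C_0r$; in particular, $d$ is large in terms of $\rho$.

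- **Exact recovery.** For noiseless data and rank at most $r$, relative error $\varepsilon$ in the nuclear norm is reached in $O(\log(1/\varepsilon))$ iterations. Neither this number nor $m$ involves the condition number or incoherence.
- **Cost.** Classical multiplication gives $\widetilde O(r^2d)$, the cost of the QR step in RGD. For $r=d^{o(1)}$ the cost is $m^{1+o(1)}$, so both resources are essentially optimal. If $\omega$ can be taken arbitrarily close to $2$, this holds at every rank.
- **Stability.** The entries of $Y_j/\sqrt n$ have the scaling of (1). If $e\in\mathbb R^m$ is the noise in that scaling, the last term of (5) is $O(\sqrt r\|e\|_2)$. Thus (5) contains the nuclear norm bound given by the RIP. In addition, the blocks outside $J$ may be arbitrary, and the algorithm does not know $J$.

## 3 THEORETICAL ANALYSIS

We first introduce the property of the blocks that replaces the RIP, and explain why a replacement is needed. We then analyze the median and prove Theorem 1.

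### 3.1 BLOCK ISOMETRY PROPERTY

**Definition 1.** *The matrices $L_1,\dots,L_n$ have the Block Isometry Property (BIP) of rank $s'$ with constant $\delta$ if the following holds. For every $U$ with $k\le s'$ orthonormal columns, there are matrices $O_j$ with $k$ orthonormal columns such that*

$$\operatorname{avg}_j\|L_jU-O_j\|_F^2\le\delta^2k.$$

The best choice of $O_j$ is a polar factor. For a tall matrix $B$ with $k$ columns,

$$\min_{O^TO=I}\|B-O\|_F^2=\sum_{i\le k}(\sigma_i(B)-1)^2=\|B\|_F^2-2\|B\|_*+k. \tag{6}$$

We always assume $\delta\le10^{-4}$. The case $k=1$, followed by an SVD of $Z$ and Cauchy–Schwarz, gives

$$\operatorname{avg}_jL_j^TL_j\preceq2I,\qquad \operatorname{avg}_j\|L_jZL_j^T\|_*\le2\|Z\|_*\quad\text{for all }Z. \tag{7}$$

For $k=1$, the BIP describes an embedding of $\ell_2$ into $\ell_1(\ell_2)$, as studied by Fawzi et al. [2013]. For general $k$ it is a metric analogue of a subspace design [Guruswami and Kopparty, 2016].

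**Lemma 1.** *For every $\delta>0$ there is $C$ such that, whenever $d\ge Cs'$, one can choose $p\le Cs'$ and $R\le C$ so that the blocks of Section 2.1 have the BIP of rank $s'$ with constant $\delta$, with probability at least $1-d^{-10}$.*

The proof is in Appendix B. A direct union bound fails, because a subspace supported on few coordinates meets few of the Gaussian variables. We reveal $U$ one scale at a time, so that at each scale the entropy is matched by the available concentration.

The BIP weights all directions equally. The next lemma, proved in Appendix C, passes to arbitrary spectra with no logarithmic loss. It is the reason that $\kappa$ does not appear.

**Lemma 2.** *Let $L_j\in\mathbb R^{p\times d}$ have the BIP of rank $k$ with constant $\delta$. Let $\Delta=\sum_{i\le k}z_iu_iu_i^T$ with orthonormal $u_i$. Regard $\mathbb R^p$ as a subspace of $\mathbb R^{p+k}$. For each $j$ there are orthonormal vectors $o_{j1},\dots,o_{jk}\in\mathbb R^{p+k}$ such that*

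$$\zeta_j:=\sum_i|z_i|\,\|L_ju_iu_i^TL_j^T-o_{ji}o_{ji}^T\|_*\quad\text{satisfies}\quad\operatorname{avg}_j\zeta_j\le12\sqrt\delta\,\|\Delta\|_*.$$

In particular, $\operatorname{avg}_j\|L_j\Delta L_j^T\|_*$ is within $12\sqrt\delta\|\Delta\|_*$ of $\|\Delta\|_*$. Harrow et al. [2011] studied nuclear norm dimension reduction for low-rank matrices using dense random isometries.

### 3.2 LIMITATIONS OF RIP-BASED ANALYSIS

Rank-one measurements are known to violate the RIP [Cai and Zhang, 2015], and no design avoids this. Suppose that each $A_i$ has rank one and that $\frac12\le\|\mathcal A(Z)\|_2^2\le\frac32$ for all rank-one $Z$ with $\|Z\|_F=1$. Testing the upper bound on $A_i/\|A_i\|_F$ gives $\|A_i\|_F^2\le3m/2$. Summing the lower bound over all matrix units gives $\sum_i\|A_i\|_F^2\ge md^2/2$. Hence $m\ge d^2/3$.

So $\mathcal A^*\mathcal A(\Delta)$ cannot approximate every low-rank $\Delta$ in the sense that gradient methods use. The virtual sequences of Stöger and Zhu [2025] and Cai et al. [2025] do not apply either, because they require $X_\star$ to be independent of $\mathcal A$. We therefore back-project only the bounded matrices $\phi_l(\pm Z_j)$.

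### 3.3 KEY MEDIAN TECHNIQUE

In this subsection the $\bar L_j$ have the BIP of rank $2s$ with constant $\delta$, the set $J$ satisfies $|J|\ge(1-\delta)n$, and $C$ denotes absolute constants. Call a vote with output $\hat P$ *accurate* if

$$\langle\hat P-P,\ M-\tfrac12I\rangle\ge-2\delta\operatorname{rank}P\quad\text{for all orthogonal projectors }P\text{ of rank at most }s. \tag{8}$$

**Lemma 3.** *If $\beta\in(0,1/2)$ and $q\ge C\delta^{-1}\log(d/\beta)$, then for every input the vote is accurate with probability at least $1-\beta$.*

This is a standard property of subspace iteration [Halko et al., 2011], and Appendix C gives a proof. An accurate vote finds any projector that is consistent with its inputs.

**Lemma 4.** *Let $\hat P$ be an accurate vote on $Q_1,\dots,Q_n$, and let $P$ be a projector of rank $k\le s$. Put $e=\frac1n\sum_{j\in J}\|Q_j-\bar L_jP\bar L_j^T\|_*$. Then*

$$\|\hat P-P\|_*\le C(\sqrt\delta\,k+\sqrt{ke}+e).$$

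*Proof.* Let $U$ be an orthonormal basis of the sum of the ranges of $P$ and $\hat P$. It has $k'\le2s$ columns. Put $\Pi=U^TPU$ and $B_j=\bar L_jU$, and take $O_j$ from the BIP. Set

$$\xi_j=\|B_j-O_j\|_F(\|B_j\|_F+\|O_j\|_F).$$

By Cauchy–Schwarz and (7), $\operatorname{avg}_j\xi_j\le3\delta k'$. Since $Q_j$ and $\Pi$ are contractions,

$$\|B_j^TQ_jB_j-O_j^TQ_jO_j\|_*\le\xi_j,\qquad\|B_j\Pi B_j^T-O_j\Pi O_j^T\|_*\le\xi_j.$$

We have $O_j^TQ_jO_j-\Pi=O_j^T(Q_j-O_j\Pi O_j^T)O_j$ and $B_j\Pi B_j^T=\bar L_jP\bar L_j^T$. Therefore

$$\|B_j^TQ_jB_j-\Pi\|_*\le2\xi_j+\|Q_j-\bar L_jP\bar L_j^T\|_*.$$

We use this for $j\in J$. For $j\notin J$ we use the bound $\xi_j+k'$, which holds because $\|O_j^TQ_jO_j-\Pi\|_2\le1$. Averaging gives

$$\|U^T(M-P)U\|_*\le e+7\delta k'.$$

Let $D=\|\hat P-P\|_F^2$. Expanding shows that $\langle\hat P-P,P-\frac12I\rangle=-D/2$. The matrix $\hat P-P$ is a contraction supported on the range of $U$, so (8) yields

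$$D/2\le\langle\hat P-P,M-P\rangle+2\delta k\le e+9\delta k'.$$

Also $D\ge\operatorname{rank}\hat P-k$, so $k'\le2k+D$. It follows that $D\le4e+72\delta k$. Finally, $\|\hat P-P\|_*\le\sqrt{k'D}\le\sqrt{2kD}+D$. ∎

A single spectral projector is not a continuous function of the matrix. Continuity returns after integration over the threshold.

**Lemma 5.** *For symmetric $A$ and $B$,*

$$\int_0^\infty\|\mathbf 1_{>t}(A)-\mathbf 1_{>t}(B)\|_*\,dt\le2\|A-B\|_*^{1/8}(\|A\|_*+\|B\|_*)^{7/8}.$$

The proof, in Appendix C, uses the integration trick of Connes [1976]. We can now analyze the median.

**Lemma 6.** *Let $\Delta$ be symmetric of rank at most $s$. Let the $Z_j$ be symmetric, and put $\nu=\frac1n\sum_{j\in J}\|Z_j-\bar L_j\Delta\bar L_j^T\|_*$. If all votes in (4) are accurate, then*

$$\|\operatorname{Med}(Z)-\Delta\|_*\le C\delta^{1/32}\|\Delta\|_*+C\nu/\delta.$$

*Proof.* **Large noise: $\nu\ge\delta\|\Delta\|_*$.** Apply Lemma 4 with $P=0$ to every vote. Since $\sum_la_l(\phi_l(x)+\phi_l(-x))\le|x|$, we get from (7)

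$$\|\operatorname{Med}(Z)\|_*\le\frac Cn\sum_{j\in J}\|Z_j\|_*\le C(\nu+2\|\Delta\|_*).$$

This also holds when $\lambda=0$. The error is therefore at most $C\nu/\delta$.

**Small noise: $\nu<\delta\|\Delta\|_*$.** By homogeneity, assume $\|\Delta\|_*=1$. Write $\Delta=\sum_iz_iu_iu_i^T$ and apply Lemma 2 to the $\bar L_j$, padding each $Z_j$ with zeros. Then

$$\frac1n\sum_{j\in J}\Big\|Z_j-\sum_iz_io_{ji}o_{ji}^T\Big\|_*\le13\sqrt\delta.$$

The subtracted matrices have nuclear norm $1$. By Markov's inequality, $\|Z_j\|_*\in[\frac12,\frac32]$ for all but $(26\sqrt\delta+\delta)n<n/2$ indices. Thus $\lambda\in[\frac12,\frac32]$ and $\tau_N\ge1$.

Round each $z_i$ toward zero to the nearest point $z_i'$ of the grid $\{\pm\tau_l\}$. Then $\sum_i|z_i-z_i'|\le\delta+s\tau_1\le3\delta$. Put

$$\Delta'=\sum_iz_i'u_iu_i^T,\qquad Z_j'=\sum_iz_i'o_{ji}o_{ji}^T.$$

We have $\|Z_j'\|_*\le1$ and $\frac1n\sum_{j\in J}\|Z_j-Z_j'\|_*\le16\sqrt\delta$.

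Let $P_l=\sum_{i:z_i'\ge\tau_l}u_iu_i^T$, with rank $k_l$. Then $\sum_la_lP_l$ is the positive part $\Delta'_+$, and $\sum_la_lk_l\le1$. Set

$$e_l=\frac1n\sum_{j\in J}\|\phi_l(Z_j)-\bar L_jP_l\bar L_j^T\|_*.$$

For $t\in[\tau_{l-1},\tau_l)$ we have $\mathbf 1_{>t}(Z_j')=\sum_{i:z_i'\ge\tau_l}o_{ji}o_{ji}^T$. The triangle inequality, then Lemma 5 and Hölder's inequality in $j$, give

$$\sum_la_le_l\le\frac1n\sum_{j\in J}\Big(\int_0^\infty\|\mathbf 1_{>t}(Z_j)-\mathbf 1_{>t}(Z_j')\|_*\,dt+\zeta_j\Big)\le C\delta^{1/16}.$$

By Lemma 4 and Cauchy–Schwarz in $l$,

$$\Big\|\sum_la_l\hat P_l^+-\Delta'_+\Big\|_*\le C\sum_la_l\big(\sqrt\delta\,k_l+\sqrt{k_le_l}+e_l\big)\le C\delta^{1/32}.$$

The same argument applies to $-Z_j$ and $-\Delta$. Adding $\|\Delta-\Delta'\|_*\le3\delta$ completes the proof. ∎

### 3.4 PROOF OF THE MAIN THEOREM

*Proof of Theorem 1.* Choose $\delta$ so that the coefficient $C\delta^{1/32}$ in Lemma 6 is at most $\rho/2$. Constants now depend on $\rho$.

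**Phase I: The operator.** By Lemma 1, with probability at least $1-d^{-10}$ the $L_j$ have the BIP of rank $16r$ with constant $\delta/2$. Here $m=Rpd\le Cr(d_1+d_2)$. This is the only event about the operator that we use.

Let $U\in\mathbb R^{2d\times k}$ have orthonormal columns, with $k\le2s=8r$. Let $W$ be an orthonormal basis for the span of the columns of its upper and lower halves. Then $W$ has at most $2k$ columns, and $U=(I_2\otimes W)U'$ with $U'^TU'=I$. Take $O_j$ from the BIP for $W$. The matrices $(I_2\otimes O_j)U'$ have orthonormal columns, and

$$\operatorname{avg}_j\|\bar L_jU-(I_2\otimes O_j)U'\|_F^2\le2\operatorname{avg}_j\|L_jW-O_j\|_F^2\le\delta^2k.$$

So Section 3.3 applies.

**Phase II: Contraction.** An iteration takes $2N=O(\log2r)$ votes, each with fresh randomness. By Lemma 3 with failure probability $\beta/(2N)$, all votes in the first $t$ iterations are accurate with probability at least $1-t\beta$. Assume this event.

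Put $X^\circ=\mathcal H_r(X_\star)$ and $S_\star=\mathcal D(X^\circ)$. At iteration $i$, apply Lemma 6 to $\Delta=S_\star-S_i$, which has rank at most $s$. By (7), the noise level is at most

$$\nu_0=4\|X_\star-X^\circ\|_*+\frac2n\sum_{j\in J}\|\eta_j\|_*.$$

Truncation gives a best low-rank approximation in the nuclear norm, so

$$\|S_{i+1}-S_\star\|_*\le2\|\operatorname{Med}(Z)-\Delta\|_*\le\rho\|S_i-S_\star\|_*+C\nu_0.$$

Hence $\|S_t-S_\star\|_*\le2\rho^t\|X_\star\|_*+C\nu_0/(1-\rho)$.

Deleting the two diagonal blocks of a matrix $S$ gives $(S-TST)/2$, where $T=\operatorname{diag}(I,-I)$. This does not increase the nuclear norm. Therefore

$$\|X_t-X^\circ\|_*\le2\|B_t-X^\circ\|_*\le\|S_t-S_\star\|_*,$$

and (5) follows.

**Phase III: Cost.** The $G_{a,i}$ and $\Gamma_j$ consist of at most $2Kb$ matrices of size $p\times p$, which is $\widetilde O(rd)$ numbers. Computing $L_1W,\dots,L_nW$ for a matrix $W$ with at most $p$ columns takes one product with each of them, and $Kp^2$ Hadamard transforms of length $b$. The cost is

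$$O\big(Kd(p^{\omega-1}+p\log d)\big)=\widetilde O(dr^{\omega-1}).$$

The transposed map has the same cost. An iteration uses these maps $O(Nq)$ times.

It also performs $O(nNq)$ products and eigendecompositions of size $O(r)$, where $n=O(d/r)$. Finally, it orthogonalizes $O(N)$ matrices with at most $2d$ rows and $O(rN)$ columns, through their Gram matrices, and diagonalizes the corresponding small matrices. The total is $\widetilde O(dr^{\omega-1}\log(1/\beta))$. ∎

## 4 APPLICATION TO QUANTUM STATE TOMOGRAPHY

Cai et al. [2025] name tomography as a setting that their technique does not reach. Nonadaptive single-copy measurements need $\Omega(r^2d/\varepsilon^2)$ copies to learn a rank-$r$ state to trace-norm error $\varepsilon$ [Lowe and Nayak, 2022]. This is attained by an estimator that forms a $d\times d$ matrix [Guţă et al., 2020]. For pure states, Grewal et al. [2026] obtain nearly optimal running time with Pauli measurements. Theorem 1 gives optimal copy complexity at every rank, with processing time nearly linear in the number of copies.

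**Corollary 1.** *For all $r\le d$ there is one POVM on $\mathbb C^d$ with $O(rd)$ outcomes and the following property. Let $\varrho$ be any state and let $\varepsilon\in(0,1/2)$. From the outcomes on $N_c=O(r^2d/\varepsilon^2)$ copies, one can compute in time $O(N_c)+\widetilde O(dr^{\omega-1})\log^2(1/\varepsilon)$ a factored matrix $\hat\varrho$ such that, with probability at least $0.99$,*

$$\|\hat\varrho-\varrho\|_*\le C\|\varrho-\mathcal H_r(\varrho)\|_*+\varepsilon.$$

*Proof.* Fix blocks satisfying (7) and Theorem 1 for rank $\min\{2r,d\}$ and $\rho=1/2$. For $x,y\in[p]$ and $z\in\{\pm1,\pm\mathrm i\}$, put $v=e_x+ze_y$. These vectors satisfy $\sum vv^*=8pI$. By (7), the matrices $L_j^Tvv^*L_j/(16np)$ sum to at most $I$. Complete them to a POVM with one more outcome, which is ignored.

Start from $Y_j=0$. For each observed outcome $(j,x,y,z)$, add $4np\bar z/N_c$ to entry $(x,y)$ of $Y_j$. The polarization identity $\sum_z\bar z\,v^*Bv=4B_{xy}$ shows that $\mathbb EY_j=L_j\varrho L_j^T$. By independence, $\eta_j=Y_j-\mathbb EY_j$ satisfies $\sum_j\mathbb E\|\eta_j\|_F^2\le16n^2p^2/N_c$. Hence

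$$\mathbb E\operatorname{avg}_j\|\eta_j\|_*\le4\sqrt{np^3/N_c}=O\big(r\sqrt{d/N_c}\big).$$

Taking real or imaginary parts at most doubles the rank and does not increase the nuclear norm. Apply Theorem 1 to each part with $t=O(\log(1/\varepsilon))$ and $\beta=1/(1000t)$, and use Markov's inequality. ∎

The running time refers to classical processing. We make no claim about the circuit size of the measurement.

## 5 CONCLUSION AND OPEN PROBLEMS

We showed that all rank-$r$ matrices can be recovered stably from one set of $O(r(d_1+d_2))$ measurements. Up to logarithms, an iteration costs as much as a QR decomposition of the factors.

The measurements are designed, so the result does not decide whether RGD needs the factor $\kappa^2$ with Gaussian measurements. Our constants and logarithmic factors are large, and we make no claim about practical speed. The error bound is in the nuclear norm, while the RIP also gives a Frobenius bound that is smaller by a factor $\sqrt r$. It would be interesting to obtain that bound at the same cost, and to remove the randomness from the decoder.

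---

# Supplementary Material

## A PRELIMINARY THEOREMS AND LEMMAS

**Theorem 2** (Gaussian estimates [Davidson and Szarek, 2001, Sankar et al., 2006]).

1. *If $f$ is an $\ell$-Lipschitz function of a standard Gaussian vector, then $\mathbb P(f-\mathbb Ef\ge t)\le e^{-t^2/(2\ell^2)}$ for $t\ge0$.*
2. *A standard Gaussian $p\times k$ matrix with $k\le p$ satisfies $\sqrt p-\sqrt k\le\mathbb E\sigma_{\min}\le\mathbb E\sigma_{\max}\le\sqrt p+\sqrt k$.*
3. *A standard Gaussian $k\times k$ matrix satisfies $\mathbb P(\sigma_{\min}\le t/\sqrt k)\le3t$ for $t\ge0$.*

**Theorem 3** ([Bandeira et al., 2023, Theorem 1.2 and Lemma 2.5]). *Let $X$ be a matrix with centered, jointly Gaussian entries and at most $D$ rows and columns. Put $\sigma_1^2=\|\mathbb EX^TX\|_2$ and $\sigma_2^2=\|\mathbb EXX^T\|_2$. Let $v^2$ be the spectral norm of the covariance matrix of its entries. Then, for an absolute constant $C$,*

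$$\mathbb E\|X\|_2\le\sigma_1+\sigma_2+C\sqrt{v\max\{\sigma_1,\sigma_2\}}\,(\log D)^{3/4}.$$

**Theorem 4** ([Powers and Størmer, 1970]). *If $A,B\succeq0$, then $\|A^{1/2}-B^{1/2}\|_F^2\le\|A-B\|_*$.*

## B PROOF OF THE BLOCK ISOMETRY PROPERTY

Put $\gamma=(\delta/5)^4$. Let $p$ and $R$ be the least powers of two with

$$p\ge s'/\gamma^2,\qquad R\ge4\gamma^{-2}\log(3/\gamma).$$

Since $d\ge Cs'$, we may assume that $p\le d$ and that $d$ is large in terms of $\gamma$. For $W\in\mathbb R^{d\times k}$, let $W_1,\dots,W_b\in\mathbb R^{p\times k}$ be its consecutive blocks. Orthogonality of $H$ gives

$$\operatorname{avg}_{a,h}\|F_{a,h}W\|_F^2=\frac1K\sum_{a,i}\|G_{a,i}W_i\|_F^2. \tag{9}$$

Apply Theorem 2 with $t=6\sqrt{\log d}$ to the stack of $G_{1,i},\dots,G_{K,i}$ for each $i$, to each $G_{a,i}$, and to each $\|F_{a,h}\|_F$. With probability at least $1-d^{-12}$,

$$\operatorname{avg}_{a,h}F_{a,h}^TF_{a,h}\preceq(1+\gamma)^2I,\qquad\max_{a,i}\|G_{a,i}\|_2^2\le64\log d,\qquad\max_{a,h}\|F_{a,h}\|_F^2\le4d. \tag{10}$$

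For $p=1$, the $F_{a,h}$ form the randomized Hadamard transforms for which Cherapanamjeri and Nelson [2022] proved uniform Gaussian approximation on vectors. We need a statement about subspaces.

**Lemma 7.** *With probability at least $1-d^{-11}$, (10) holds and every $U$ with $k\le s'$ orthonormal columns satisfies*

$$\operatorname{avg}_{a,h}\|F_{a,h}U\|_*\ge(1-2\gamma)k.$$

*Proof.* Fix $k$, and let $g\in\mathbb R^{p\times k}$ be an independent matrix with $\mathcal N(0,1/p)$ entries. For $W\in\mathbb R^{d\times k}$ with $\|W\|_2\le1$, define

$$\Phi(W)=\operatorname{avg}_{a,h}\mathbb E_g\|F_{a,h}W+g(I-W^TW)^{1/2}\|_*.$$

Then $\Phi(U)$ is the quantity to be bounded, and $\Phi(0)\ge k\,\mathbb E\sigma_{\min}(g)\ge(1-\gamma)k$.

**Scales.** Put $\Lambda=1+\log_2d$. For $0\le l<\Lambda$, let $\mathcal P_l$ be the set of pairs $(W,V)$ such that

- $W_i^TV_i=0$ for all $i$, and $\|W+V\|_2\le1$;
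- $\sum_i\operatorname{rank}W_i\le2^l$ and $\sum_i\operatorname{rank}V_i\le2^l$;
- $\max_i\|V_i\|_2^2\le k2^{-l}$.

The first condition implies $W^TW+V^TV\preceq I$.

Take the SVD of every block $U_i$, and list all the rank-one terms in decreasing order of singular value. There are at most $bk\le d$ terms, and their squared singular values sum to $k$. Let $W^{(l)}$ collect the terms in positions less than $2^l$. Let $V^{(l)}$ collect those in positions $2^l,\dots,2^{l+1}-1$. Left singular vectors within a block are orthogonal, so $(W^{(l)},V^{(l)})\in\mathcal P_l$. Moreover,

$$\Phi(U)-\Phi(0)=\sum_{l<\Lambda}\big[\Phi(W^{(l)}+V^{(l)})-\Phi(W^{(l)})\big]. \tag{11}$$

**One pair.** Fix $(W,V)\in\mathcal P_l$. Because $W_i^TV_i=0$, the families $(G_{a,i}W_i)$ and $(G_{a,i}V_i)$ are independent. Condition on the first. For each $(a,h)$, the matrix

$$F_{a,h}V+g(I-W^TW-V^TV)^{1/2}$$

has independent Gaussian rows with covariance $(I-W^TW)/p$. Hence the conditional mean of $\Phi(W+V)$ is $\Phi(W)$.

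Realize the second family as $(G'_{a,i}V_i)$ for an independent copy $G'$. By (9) and $\|\cdot\|_*\le\sqrt k\|\cdot\|_F$, the function $\Phi(W+V)$ is Lipschitz in the standard Gaussian variables $\sqrt p\,G'$, with constant

$$\sqrt{k/(Kp)}\,\max_i\|V_i\|_2\le k/\sqrt{2^lKp}.$$

Consequently,

$$\mathbb P\Big(\Phi(W+V)-\Phi(W)<-\frac{\gamma k}{2\Lambda}\Big)\le\exp\Big(-\frac{\gamma^22^lKp}{8\Lambda^2}\Big). \tag{12}$$

**All pairs.** Each of $W$ and $V$ is a sum of at most $2^l$ terms. A term is specified by a block index and two vectors in the unit balls of $\mathbb R^p$ and $\mathbb R^k$. Round these vectors to $d^{-10}$-nets, and keep one member of $\mathcal P_l$ for each rounding that occurs. This gives a subset of $\mathcal P_l$ of size at most $\exp(C2^lp\log d)$. It approximates both components of every pair within $d^{-6}$ in Frobenius norm.

Since $K\ge\log^5d$, the bound (12) dominates this cardinality. With probability at least $1-d^{-12}$, none of the events in (12) occurs, for any $k$, $l$ and point of the subset.

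Finally, let $W,W'$ be contractions with $\|W-W'\|_F\le2d^{-6}$. On (10), Theorem 4 and $\mathbb E\|gA\|_F\le\|A\|_F$ give

$$|\Phi(W)-\Phi(W')|\le\sqrt k\Big(2\|W-W'\|_F+\big(2\sqrt k\|W-W'\|_F\big)^{1/2}\Big)\le6kd^{-3}.$$

So (11) is at least $-\gamma k/2-12\Lambda kd^{-3}\ge-\gamma k$. ∎

The first stage has polylogarithmic redundancy. The matrices $\Gamma_j$ reduce it to a constant.

*Proof of Lemma 1.* If $b\ge w$, condition on the event of Lemma 7. Within a group, the stack of the polar factors of the $F_{a,h}U$, divided by $\sqrt w$, is a contraction. By duality, $\|E_jU\|_*$ is at least the group average of $\|F_{a,h}U\|_*$. Thus

$$\operatorname{avg}_jE_j^TE_j\preceq(1+\gamma)^2I,\qquad\operatorname{avg}_j\|E_jU\|_*\ge(1-2\gamma)k \tag{13}$$

for all $U$ with $k\le s'$ orthonormal columns. If $b<w$, then $E_j=I$ and (13) is trivial.

**Upper bound.** Let $\mathbf L$ be the stack of the $L_j$, divided by $\sqrt n$. Its $np=Rd$ rows are independent Gaussian vectors. Those in block $j$ have covariance $E_j^TE_j/(np)$.

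Suppose $b\ge w$. The matrix $\sqrt wE_j$ consists of rows of $(H\otimes I_p)\operatorname{diag}(G_{a,1},\dots,G_{a,b})$ for a single $a$. So (10) gives $\|E_j\|_2^2\le64b\log d/w$ and $\|E_j\|_F^2\le4d$. The parameters of Theorem 3 satisfy

$$\sigma_1\le1+\gamma,\qquad\sigma_2\le2/\sqrt R\le\gamma,\qquad v\le8/\log^2d.$$

Hence $\mathbb E\|\mathbf L\|_2\le1+3\gamma$ for large $d$. The norm is $v$-Lipschitz in the underlying standard Gaussian variables. So, with probability at least $1-d^{-12}$,

$$\|\mathbf L\|_2\le1+4\gamma. \tag{14}$$

If $b<w$, then $\mathbf L$ has independent $\mathcal N(0,1/(Rd))$ entries, and (14) follows from Theorem 2.

**Lower bound.** Fix $U$ and write the polar decomposition $E_jU=V_jT_j$. By (6) and (13), $\operatorname{avg}_j\|T_j-I\|_F^2\le7\gamma k$. Let $T_j'$ be $T_j$ with its eigenvalues capped at $1$. By Cauchy–Schwarz,

$$\operatorname{avg}_j\operatorname{tr}T_j'\ge(1-\sqrt{7\gamma})k.$$

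The matrices $g_j=\Gamma_jV_j$ have independent $\mathcal N(0,1/p)$ entries. Since $T_j'$ equals $T_j$ times a contraction,

$$\operatorname{avg}_j\|L_jU\|_*\ge f:=\operatorname{avg}_j\|g_jT_j'\|_*.$$

From $\|g_jT_j'\|_*\ge\sigma_{\min}(g_j)\operatorname{tr}T_j'$ we get $\mathbb Ef\ge(1-4\sqrt\gamma)k$. The function $f$ is $\sqrt{k/(Rd)}$-Lipschitz in the standard Gaussian variables. Thus $f\ge\mathbb Ef-\gamma k$, except with probability $\exp(-\gamma^2Rdk/2)$.

The matrices $U$ have a $\gamma\sqrt k$-net in Frobenius norm of size at most $(3/\gamma)^{dk}$. By the choice of $R$, the bound holds on these nets for all $k$, except with probability $\sum_{k\ge1}e^{-dk}\le2e^{-d}$. On (14), moving $U$ to its nearest net point changes $\operatorname{avg}_j\|L_jU\|_*$ by at most $2\gamma k$. So every $U$ satisfies

$$\operatorname{avg}_j\|L_jU\|_*\ge(1-7\sqrt\gamma)k.$$

Together with (6) and (14), this yields

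$$\operatorname{avg}_j\min_{O^TO=I}\|L_jU-O\|_F^2\le\big((1+4\gamma)^2-2(1-7\sqrt\gamma)+1\big)k\le25\sqrt\gamma\,k=\delta^2k.$$

The failure probabilities sum to less than $d^{-10}$. ∎

## C PROOFS IN THE MEDIAN TECHNIQUE

*Proof of Lemma 2.* We use a regularized Gram–Schmidt process and control it by a determinant, in the spirit of the triangular transport argument of Talagrand [1996].

Order the $|z_i|$ decreasingly, and put $U=[u_1,\dots,u_k]$ and $B=L_jU$. Take the QR decomposition

$$\begin{bmatrix}B\\\sqrt\delta\,I\end{bmatrix}=OT,$$

where $T$ is upper triangular with positive diagonal. Let the $o_{ji}$ be the columns of $O$.

Fix $l\le k$. Let $T_l$ be the leading $l\times l$ block of $T$. Let $B_l$ consist of the first $l$ columns of $B$, with singular values $\sigma_i$. Then $T_l^TT_l=B_l^TB_l+\delta I$. Applying $x\ge1+\log x$ to the diagonal of $T_l$ gives

$$\|T_l-I\|_F^2\le\|T_l\|_F^2-l-2\log\det T_l=\sum_{i\le l}\psi(\sigma_i^2+\delta),\qquad\psi(x)=x-1-\log x.$$

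For $x\ge\delta$ we have $\psi(x)\le(x-1)^2/x\le4(\sqrt x-1)^2/\delta$. Also $|\sqrt{\sigma^2+\delta}-1|\le|\sigma-1|+\delta/2$. Hence

$$\psi(\sigma^2+\delta)\le8(\sigma-1)^2/\delta+2\delta.$$

By (6) and the BIP for $u_1,\dots,u_l$, the average over $j$ of $\|T_l-I\|_F^2$ is at most $10\delta l$.

The first $l$ columns of $OT-O$ have Frobenius norm $\|T_l-I\|_F$. Accounting for the rows $\sqrt\delta I$, we obtain

$$\operatorname{avg}_j\sum_{i\le l}\|L_ju_i-o_{ji}\|_2^2\le22\delta l\qquad\text{for every }l\le k.$$

The vectors $o_{ji}$ do not depend on $l$. Multiply by $|z_l|-|z_{l+1}|\ge0$, with $z_{k+1}=0$, and sum over $l$:

$$\operatorname{avg}_j\sum_i|z_i|\,\|L_ju_i-o_{ji}\|_2^2\le22\delta\|\Delta\|_*.$$

Now use $\|xx^T-yy^T\|_*\le\|x-y\|_2(\|x\|_2+\|y\|_2)$, Cauchy–Schwarz and (7). The resulting constant is $\sqrt{22}(1+\sqrt2)<12$. ∎

*Proof of Lemma 3.* By (7), the eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $M$ lie in $[0,2]$. Let $U$ contain the first $s$ eigenvectors. By Theorem 2 and Markov's inequality, with probability at least $1-\beta$,

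$$\sigma_{\min}(U^T\Omega)\ge\frac{\beta}{6\sqrt s},\qquad\|\Omega\|_F^2\le\frac{4ds}\beta.$$

On this event, every $y$ in the range of $\Omega$ satisfies $\|U^Ty\|_2\ge\xi\|y\|_2$, where $\xi=(\beta/d)^2/12$.

Fix $i\le s$ with $\mu_i>0$. The vectors $y$ in the range of $\Omega$ for which $U^Ty$ is supported on the first $i$ coordinates form a space of dimension $i$. The matrix $M^q$ is injective on this space. The sequence $a\mapsto y^TM^ay$ is log-convex, so every nonzero $y$ in the space satisfies

$$\frac{y^TM^{2q+1}y}{y^TM^{2q}y}\ge\Big(\frac{y^TM^{2q+1}y}{y^Ty}\Big)^{1/(2q+1)}\ge\mu_i\xi^{2/(2q+1)}\ge\mu_i-2\delta.$$

By the Courant–Fischer theorem, the $i$-th eigenvalue $\hat\mu_i$ of $V^TMV$ is at least $\mu_i-2\delta$. For a projector $P$ of rank $k\le s$, Ky Fan's principle now gives

$$\langle\hat P,M-\tfrac12I\rangle=\sum_i(\hat\mu_i-\tfrac12)_+\ge\sum_{i\le k}(\mu_i-2\delta-\tfrac12)\ge\langle P,M-\tfrac12I\rangle-2\delta k.\qquad∎$$

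*Proof of Lemma 5.* Put $\theta=\|A-B\|_*$ and $S=\|A\|_*+\|B\|_*\ge\theta$. Write $A=A_+-A_-$ and $B=B_+-B_-$. Let $P=\mathbf 1_{>0}(A)$ and $Q=\mathbf 1_{>0}(B)$. Since $\langle A,Q-P\rangle\le0$ and $\|Q-P\|_2\le1$,

$$\langle B_+,I-P\rangle+\langle B_-,P\rangle=\langle B,Q-P\rangle\le\theta.$$

Both terms on the left are nonnegative. Hence $\|PB_-P\|_*\le\theta$, and

$$\|B_+-PB_+P\|_*\le2\|(I-P)B_+^{1/2}\|_F\|B_+^{1/2}\|_F\le2\sqrt{\theta S}.$$

The identity $A_+-B_+=P(A-B)P-PB_-P+(PB_+P-B_+)$ now gives $\|A_+-B_+\|_*\le4\sqrt{\theta S}$.

Let $(\alpha_i,x_i)$ and $(\beta_k,y_k)$ be orthonormal eigensystems of $A_+$ and $B_+$. For every function $f$,

$$\|f(A_+)\pm f(B_+)\|_F^2=\sum_{i,k}(f(\alpha_i)\pm f(\beta_k))^2\langle x_i,y_k\rangle^2.$$

Put $D_t=\mathbf 1_{>t}(A)-\mathbf 1_{>t}(B)$ for $t>0$. By Cauchy–Schwarz and Theorem 4,

$$\int_0^\infty\|D_t\|_F^2\,dt=\sum_{i,k}|\alpha_i-\beta_k|\langle x_i,y_k\rangle^2\le\|A_+^{1/2}-B_+^{1/2}\|_F\|A_+^{1/2}+B_+^{1/2}\|_F\le2(\theta S)^{1/4}\sqrt{2S}.$$

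Also $\int_0^\infty\operatorname{rank}D_t\,dt\le S$. Since $\|D_t\|_*\le\sqrt{\operatorname{rank}D_t}\,\|D_t\|_F$, Cauchy–Schwarz in $t$ gives

$$\int_0^\infty\|D_t\|_*\,dt\le\big(2\sqrt2\,\theta^{1/4}S^{7/4}\big)^{1/2}\le2\theta^{1/8}S^{7/8}.\qquad∎$$
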